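# Blind separation of piecewise stationary sources from two-sample blocks: a threshold and an interference floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study noiseless independent component analysis when the unknown distributions of zero-mean sources may change after every two samples. We construct non-Gaussian sources, with randomly drawn log-concave block densities and arbitrarily weak changes of variance, whose data have exactly the same distribution before and after a 45° rotation. Their Cramér–Rao lower bound is of order $1/N$, yet no method separates them consistently.

We also locate the onset of this effect for sources with bounded sixteenth moments. Let $\delta>0$ be a lower bound on the root mean square, over blocks, of the fourth cumulant. Let $\nu$ be an upper bound on the standard deviation of $(\sigma^2-1)^2$, where $\sigma^2$ is the normalized block variance. If $\delta>4\nu$, which includes constant variance, the minimax mean interference-to-signal ratio (truncated at one) is $O(1/N)$. If $\delta\le c\nu$ with $c<4$ and $\nu$ small enough, it is asymptotically at least $3-2\sqrt2$ (−7.66 dB). For two sources this floor is exact.

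*Keywords:* Blind source separation; Piecewise stationary model; Cramér–Rao lower bound; Identifiability; Theta functions

## 1. Introduction

In blind source separation, $N$ samples of $d$ independent signals, stored in the rows of $\mathbf S$, are observed through

$$\mathbf X=\mathbf A\mathbf S, \tag{1}$$

where $\mathbf A$ is an unknown invertible matrix. The signals can be recovered from their non-Gaussianity [2] or from their nonstationarity [3]. The piecewise stationary model [4,5] uses both, by giving each source its own distribution in each of $M$ blocks.

For this model, Koldovský, Málek, Tichavský, Deville and Hosseini [1] proposed Block EFICA. Their analysis shows that it attains the Cramér–Rao lower bound (CRLB) when $M$ is fixed, the variances are constant and the score functions are matched. Their simulations suggest that neither changing variance nor a large $M$ does much harm. This raises the question of how far these two restrictions can be relaxed by any method.

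When $M$ is proportional to $N$, the block distributions are incidental parameters [6]. Separation may still be possible. Bachoc et al. [7] obtain root-$N$ consistency for every fixed block length of at least two, for Gaussian sources with different variance profiles. For non-Gaussian sources, one can pool the samples and use estimating functions that tolerate dependent variances [8], or use mean independence [9,10]. Mean independence identifies generic sources. A known exception is the 45° rotation of two symmetric sources with the same distribution [10].

That exception concerns pooled samples and ignores the information in the block structure. Such information is powerful in mixture models [11]. For example, Newman [12] shows that three conditionally i.i.d. variables can be spherically symmetric only if they are conditionally Gaussian, whereas two need not be. Two samples of two identically distributed sources already give four such variables. To our knowledge, it has not been determined whether they resolve the 45° ambiguity.

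We show that the answer depends on the constant-variance assumption of [1]. Under that assumption, with bounded moments and nonvanishing root mean square kurtosis, two samples per block suffice for interference $O(1/N)$. Arbitrarily small changes of variance can make consistent separation impossible. The two cases are divided by an inequality whose constant is optimal for weak changes of variance.

Section 2 defines the model and Section 3 states the main result. Section 4 constructs the inseparable sources. Section 5 analyzes an estimator that gives the matching upper bounds, and Section 6 discusses special cases. The proofs are in the appendices.

## 2. Piecewise stationary model with short blocks

Let $d\ge2$ and $N=2M$. The data consist of $M$ consecutive blocks of two samples. All entries of $\mathbf S$ are independent, and the two samples of a source within one block have the same zero-mean distribution. These distributions are unknown and nonrandom.

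Write $\sigma_k^2$ and $\chi_k=\mathrm E[s_k^4]-3\sigma_k^4$ for the variance and fourth cumulant of the $k$-th source in a block. Let $\langle\cdot\rangle$ denote the average over blocks. As in [1], the scale is fixed by $\langle\sigma_k^2\rangle=1$. With $v_k=\sigma_k^2-1$, define

$$\delta_k=\langle\chi_k^2\rangle^{1/2},\qquad \nu_k=\big(\langle v_k^4\rangle-\langle v_k^2\rangle^2\big)^{1/2}. \tag{2}$$

The first quantity measures non-Gaussianity. The second vanishes when the variance is constant.

For $\delta>0$ and $\nu\ge0$, let $\mathcal S(\delta,\nu)$ be the class of models in which every source satisfies

$$\delta_k\ge\delta,\qquad \nu_k\le\nu,\qquad \mathrm E[s_k^{16}]\le10^7\ \text{ in every block}.$$

Any constant larger than the Gaussian moment $15!!$ could replace $10^7$.

A separating matrix $\mathbf W$ is judged by its gain matrix $\mathbf G=\mathbf W\mathbf A$. We use the interference-to-signal ratio (ISR) of the worst output under the best ordering $\pi$, truncated at one:

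$$\mathrm{ISR}(\mathbf G)=\min\Big\{1,\ \min_\pi\max_k\frac{\sum_{\ell\ne\pi(k)}G_{k\ell}^2}{G_{k\pi(k)}^2}\Big\}.$$

A ratio with zero denominator is read as $+\infty$.

## 3. Cramér–Rao and minimax bounds

Suppose that two sources have the same probability density function (pdf) in each block. The general bound in [1, Eq. (8)] then becomes

$$\mathrm{CRLB}[G_{12}]=\frac1N\,\frac{\langle\kappa\rangle}{\langle\kappa\rangle^2-1}. \tag{3}$$

Here $\kappa=\mathrm E[\psi^2(\tilde s)]$, where $\tilde s=s/\sigma$ and $\psi$ is its score function. Integration by parts gives $\kappa-1=\mathrm E[(\psi-\tilde s)^2]$ and $\mathrm E[(\psi-\tilde s)\tilde s^3]=-\chi/\sigma^4$. Hence

$$\kappa-1\ge\frac{\chi^2}{\sigma^8\,\mathrm E[\tilde s^6]}. \tag{4}$$

For variances near one, the CRLB therefore predicts interference $O(1/N)$ whenever $\delta>0$, irrespective of $\nu$.

The accuracy that can actually be guaranteed is

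$$\mathcal R_N(\delta,\nu)=\inf_{\mathbf W(\cdot)}\ \sup_{\mathbf A,\ \mathcal S(\delta,\nu)}\mathrm E\big[\mathrm{ISR}(\mathbf W(\mathbf X)\mathbf A)\big].$$

The infimum is over all estimators, which may be biased and may use the block boundaries. Our main result is the following.

**Proposition 1.** *Consider blocks of two samples.*

(a) *If $\delta>4\nu$, then $\mathcal R_N(\delta,\nu)\le C/N$, where $C$ depends only on $d,\delta,\nu$.*

(b) *For every $c\in(0,4)$ there is $\nu_0>0$ such that, whenever $0<\nu<\nu_0$ and $0<\delta\le c\nu$,*

$$\liminf_{N\to\infty}\mathcal R_N(\delta,\nu)\ge3-2\sqrt2 .$$

(c) *Under the conditions of* (b) *with $d=2$, $\mathcal R_N(\delta,\nu)$ converges to $3-2\sqrt2$.*

**Proof.** See Appendix E.

## 4. Construction of inseparable sources

### 4.1. The required symmetry

Put

$$\mathbf H=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad \mathbf R=\mathrm{diag}(\mathbf H,\mathbf H).$$

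Up to a sign, $\mathbf H$ is a 45° rotation, and $\mathbf R^2=\mathbf I$. For a function $f$ of one variable, let $f^{\otimes4}(\mathbf x)=f(x_1)f(x_2)f(x_3)f(x_4)$.

Suppose that a pdf $f$ is drawn at random for each block and is used by both sources. The sources are independent given $f$, and the four entries of the block have joint density $\mathrm E[f^{\otimes4}]$. If this density is invariant under $\mathbf R$, the mixing matrices $\mathbf I$ and $\mathbf H$ cannot be distinguished.

### 4.2. Steps of the construction

1. The theta series of the lattice $D_4$ and of its dual give an $\mathbf R$-invariant sum of four terms $\vartheta_j^{\otimes4}$. This rests on classical identities [13,14]. The sum has exactly the extremal ratio 4, but one $\vartheta_j$ changes sign and cannot serve as a density.

2. We make the factors positive away from the origin and multiply by a narrow Gaussian. This leaves an exponentially small defect of invariance, which would still be visible to a test with enough samples.

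3. From the root system $F_4$ we build an invariant function whose fourth power can absorb any sufficiently small and smooth defect. Using it creates a further defect on a larger scale. All these defects are removed together by solving an equation of the form

$$F(\mathbf x)=e^{-\Lambda|\mathbf x|^2}U_\zeta(\mathbf x)+\varepsilon F(\mathbf x/4)^4. \tag{5}$$

### 4.3. Properties of the sources

**Proposition 2.** *For every $c\in(0,4)$ there are positive constants $K_*,\delta_*,\nu_*$ with $\delta_*>c\nu_*$ such that, for every small enough $t>0$, there is a random even pdf $f$ with the following properties.*

(i) *Every realization satisfies $|(\log f)''(x)+1|\le K_*t$ for all $x$.*

(ii) *The density $\mathrm E[f^{\otimes4}]$ is invariant under $\mathbf R$.*

(iii) *After rescaling to unit mean variance, the quantities* (2), *averaged over the distribution of $f$, equal $(\delta_*+o(1))t^2$ and $(\nu_*+o(1))t^2$ as $t\to0$.*

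**Proof.** See Appendix B.

By (i), all the block densities are strongly log-concave, with variance $1+O(t)$ and sixth moment close to 15. For small $t$, Eqs. (3) and (4) give $\mathrm{CRLB}[G_{12}]\le16/(N\delta_1^2)$. By (ii), the ambiguity is exact for every $N$, even if the distribution of $f$ is known.

## 5. Performance analysis

### 5.1. All possible ambiguities

Consider all monomials in the two sample vectors of a block that have degree at most eight in each vector. Let $\widehat{\mathbf m}(\mathbf S)$ be the vector of their averages over blocks, and let $\mathbf m(\mathbf S)$ be its expectation.

The source moments up to order eight in a block range over a compact set, by the bound on the sixteenth moment. A *generalized model* is any probability distribution on this set, with $\langle\cdot\rangle$ denoting its expectation. Ordinary models are special cases, and $\mathbf m$, $\delta_k$ and $\nu_k$ are continuous under weak convergence.

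Let $\mathcal G$ be the finite set of matrices that, up to the order and signs of rows and columns, are block diagonal with blocks $1$ and $\mathbf H$.

**Proposition 3.** *Let $\mathbf S,\mathbf S'$ be generalized models of unit scale with all $\delta_k,\delta_k'>0$. If $\mathbf m(\mathbf G\mathbf S)=\mathbf m(\mathbf S')$, then $\mathbf G\in\mathcal G$.*

*For each block $\mathbf H$, the two corresponding sources of $\mathbf S$ almost surely have equal cumulants up to order eight, and the odd ones vanish. The same holds for $\mathbf S'$. Their common parameters satisfy*

$$\langle\chi\rangle=\langle\chi'\rangle=0,\qquad \langle\chi^2\rangle+\langle\chi'^2\rangle=-4\langle v^2\chi\rangle-4\langle v'^2\chi'\rangle. \tag{6}$$

**Proof.** See Appendix C.

By the Cauchy–Schwarz inequality, (6) implies

$$\delta_k^2+\delta_k'^2\le4\nu_k\delta_k+4\nu_k'\delta_k'. \tag{7}$$

This is impossible when both models lie in $\mathcal S(\delta,\nu)$ with $\delta>4\nu$.

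### 5.2. An estimator

Let $\mathcal M$ be the set of vectors $\mathbf m(\mathbf S')$ for $\mathbf S'\in\mathcal S(\delta,\nu)$. Choose $\widehat{\mathbf W}$ so that

$$\mathrm{dist}\big(\widehat{\mathbf m}(\widehat{\mathbf W}\mathbf X),\mathcal M\big)<\inf_{\mathbf W}\mathrm{dist}\big(\widehat{\mathbf m}(\mathbf W\mathbf X),\mathcal M\big)+\frac1M. \tag{8}$$

Taking the first such matrix in a list of all rational matrices makes the choice measurable.

**Proposition 4.** *Let $\delta>0$. The distance from $\widehat{\mathbf W}\mathbf A$ to $\mathcal G$ tends to zero in probability, uniformly over $\mathbf A$ and $\mathcal S(\delta,\nu)$. If $\delta>4\nu$, then $\mathrm E[\mathrm{ISR}(\widehat{\mathbf W}\mathbf A)]\le C/N$, with $C$ depending only on $d,\delta,\nu$.*

**Proof.** See Appendix D.

## 6. Special cases

### 6.1. Signals with constant or nearly constant variance

Constant variance gives $\nu=0$, so Proposition 1(a) holds for every $\delta>0$. This includes sources whose pooled single-sample distribution is exactly Gaussian.

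More generally, $|\sigma_k^2-1|\le\eta$ implies $\nu_k\le\eta^2/2$, so $\delta>2\eta^2$ is sufficient. The exponent 2 cannot be increased, because the sources of Proposition 2 have $\eta=O(t)$ and $\delta$ of order $t^2$.

### 6.2. Other block lengths

The threshold is specific to blocks of two samples. With one sample, even constant variance does not help. Let $\varphi$ be the standard Gaussian pdf. Take an even $h$ with $|h|<1$ that is orthogonal in $L^2(\varphi)$ to $1$ and $x^2$, but not to $x^4$. Drawing the pdfs $\varphi(1\pm h)$ with independent fair signs produces exactly Gaussian data.

With three samples, the last assertion of Lemma 1 below excludes the blocks $\mathbf H$ without any condition on $\nu$. The proof of Proposition 4, applied to monomials in three samples, then gives $O(1/N)$ for every $\delta>0$.

## 7. Conclusions

With constant variance, bounded sixteenth moments and $\delta>0$, interference of order $1/N$ remains achievable with as many as $N/2$ blocks. This does not extend to changing variance, even when the change is arbitrarily weak and the CRLB is still $O(1/N)$. The sufficient condition $\delta>4\nu$ has the best possible constant.

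The sharpness of that constant is proved only as $\nu\to0$, and the boundary for large $\nu$ remains open. The estimator (8) establishes a rate. We do not claim that it is fast to compute or that it attains the constant in the CRLB.

## Appendix A. An identity for power sums

Let $p_j(\mathbf x)=\sum_i x_i^{2j}$. For a bounded random vector $(\alpha,\beta,a_3,a_4)$, define the power series

$$\Phi(\mathbf x)=\mathrm E\exp\Big(\frac\alpha2p_1+\frac\beta{24}p_2+a_3p_3+a_4p_4\Big).$$

Define $\Phi'$ in the same way from a second vector $(\alpha',\beta',a_3',a_4')$.

**Lemma 1.** *If $\Phi(\mathbf x)=\Phi'(\mathbf R\mathbf x)$ up to degree eight on $\mathbb R^4$, then*

$$\mathrm E\beta=\mathrm E\beta'=0,\qquad \mathrm E\beta^2+\mathrm E\beta'^2=-4\mathrm E[\alpha^2\beta]-4\mathrm E[\alpha'^2\beta'].$$

*If the same holds on $\mathbb R^6$ with $\mathrm{diag}(\mathbf H,\mathbf H,\mathbf H)$, then $\beta=\beta'=0$ almost surely.*

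**Proof.** The images of $(2z,0,0,0)$ and $(z,z,z,z)$ under $\mathbf R$ differ by a permutation. Thus $\Phi$ agrees at these points up to degree eight. They have the same $p_1$ and different $p_2$, so the terms of degree four give $\mathrm E\beta=0$. Likewise $\mathrm E\beta'=0$.

The part of degree eight of $\Phi+\Phi'$ is $\mathbf R$-invariant. It has the form

$$c_0p_1^4+c_1p_1^2p_2+c_2p_2^2+c_3p_1p_3+c_4p_4,$$

where

$$c_1=\frac{\mathrm E[\alpha^2\beta]+\mathrm E[\alpha'^2\beta']}{192},\qquad c_2=\frac{\mathrm E\beta^2+\mathrm E\beta'^2}{1152}.$$

At the point $(y,0,z,0)$, applying $\mathbf R$ divides $p_j$ by $2^{j-1}$. At such points, therefore,

$$4c_1p_1^2p_2+6c_2p_2^2+6c_3p_1p_3+7c_4p_4=0. \tag{9}$$

Take $y^2+z^2=1$ and $q=y^2z^2$. Then $p_2=1-2q$, $p_3=1-3q$ and $p_4=1-4q+2q^2$. Comparing the three coefficients in $q$ gives

$$7c_4=-12c_2,\qquad c_3=2c_2,\qquad c_1=-\tfrac32c_2.$$

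The last equality is the claimed identity.

On $\mathbb R^6$, Eq. (9) also holds at $(1,0,1,0,1,0)$, where every $p_j=3$. There it reads $-36c_2=0$. ∎

## Appendix B. Proof of Proposition 2

Let $\mathcal U_K$ be the set of functions $u=e^V$ with $V$ even, $V(0)=0$ and $\|V^{(j)}\|_\infty\le K$ for $2\le j\le6$. The sixth derivative is understood weakly. By the Arzelà–Ascoli theorem, $\mathcal U_K$ is compact under locally uniform convergence. The functionals

$$\alpha(u)=(\log u)''(0),\qquad\beta(u)=(\log u)^{(4)}(0)$$

are continuous on it.

Let $\mathcal C_K$ be the convex cone of functions $\int u^{\otimes4}\,d\mu(u)$, where $\mu$ is a finite positive measure on $\mathcal U_K$. The mass of $\mu$ is the value of the function at the origin. By compactness, $\mathcal C_K$ is closed under pointwise limits, and hence under integration against positive measures. It contains the nonnegative constants, and

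$$\mathcal C_K\cdot\mathcal C_{K'}\subset\mathcal C_{K+K'},\qquad F\in\mathcal C_K\ \Rightarrow\ F(\cdot/4)\in\mathcal C_{K/16}. \tag{10}$$

### B.1. The theta functions

Let $D_4$ be the lattice of integer vectors with even coordinate sum, and let $\Gamma=2^{-1/4}D_4$. Direct calculation gives

$$\mathbf R\Gamma=2^{1/4}\big(\mathbb Z^4\cup(\mathbb Z+\tfrac12)^4\big).$$

Sum $\exp(-\pi|\mathbf w|^2+2\pi i\,\mathbf w^T\mathbf x)$ over $\mathbf w\in\Gamma$ and over $\mathbf w\in\mathbf R\Gamma$, and add the results. This gives the bounded $\mathbf R$-invariant function

$$U=\tfrac12\vartheta_1^{\otimes4}+\tfrac12\vartheta_2^{\otimes4}+\vartheta_3^{\otimes4}+\vartheta_4^{\otimes4}, \tag{11}$$

where

$$\vartheta_{1,2}(x)=\sum_{n\in\mathbb Z}(\pm1)^ne^{-\pi n^2/\sqrt2+2\pi i2^{-1/4}nx},\qquad \vartheta_{3,4}(x)=\sum_ne^{-\pi\sqrt2n^2+2\pi i2^{1/4}nx}.$$

The last sum runs over $\mathbb Z$ for $\vartheta_3$ and over $\mathbb Z+\frac12$ for $\vartheta_4$. All four functions are real, even and periodic on $\mathbb R$, and extend to entire functions. Poisson summation gives

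$$\vartheta_j(x)=2^{1/4}e^{-\pi x^2}\vartheta_{j+2}(ix),\qquad j=1,2. \tag{12}$$

In particular, every $\vartheta_j(0)$ is positive.

Choose $j$ with probability proportional to the value at the origin of the $j$-th term of (11). Write $\mathrm E_0$ for the expectation, and $\alpha_j=\alpha(\vartheta_j)$, $\beta_j=\beta(\vartheta_j)$. By (12), the indices $j$ and $j+2$ are equally likely, and

$$\alpha_j+\pi=-(\alpha_{j+2}+\pi),\qquad\beta_j=\beta_{j+2}.$$

Thus $\mathrm E_0\alpha=-\pi$, and both $\beta$ and $(\alpha+\pi)^2$ depend only on the parity of $j$.

Apply Lemma 1 to $\Phi=\Phi'=e^{\pi|\mathbf x|^2/2}U/U(0)$. It gives $\mathrm E_0\beta=0$ and $\mathrm E_0\beta^2=-4\,\mathrm{Cov}_0((\alpha+\pi)^2,\beta)$. For centered functions of a binary variable, the Cauchy–Schwarz inequality is an equality.

Moreover, $\beta_2\ne0$. Indeed, Jacobi's product formula [14, Ch. 21], with $q=e^{-\pi/\sqrt2}$, gives

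$$\log\vartheta_2(x)=\text{const}-\sum_{n\ge1}\frac{2q^n\cos(2\pi2^{-1/4}nx)}{n(1-q^{2n})},$$

whose fourth derivative at zero is negative. Consequently

$$(\mathrm E_0\beta^2)^{1/2}=4\,\big(\mathrm{Var}_0[(\alpha-\mathrm E_0\alpha)^2]\big)^{1/2}>0. \tag{13}$$

### B.2. An invariant function that absorbs defects

Write $C_b(x)=\cos bx$.

**Lemma 2.** *There are constants $K,b_0,\varepsilon_0>0$, a bounded $\Psi^+\in\mathcal C_K$ and a continuous $n(b)\ge0$ with the following properties.*

(i) *The function $\Psi=\Psi^++\int_0^{b_0}n(b)\,C_b^{\otimes4}\,db$ is $\mathbf R$-invariant.*

(ii) *Let $Y(\mathbf x)=\int_{\mathbb R^4}\widehat Y(\mathbf b)\prod_i\cos(b_ix_i)\,d\mathbf b$, where $\widehat Y$ is real, continuous, and invariant under permutations and sign changes. Then $(\Psi^+)^4+Y\in\mathcal C_{4K}$ provided that*

$$|\widehat Y(\mathbf b)|\le\varepsilon_0\exp\Big(-3\sum_i\sqrt{|b_i|}\Big). \tag{14}$$

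**Proof.** Let $e_j^b$ be the $j$-th elementary symmetric polynomial in $\cos bx_1,\dots,\cos bx_4$. Then $(1+\xi C_b)^{\otimes4}=\sum_{j=0}^4\xi^je_j^b$.

Let $\Omega$ consist of the 48 vectors obtained by permutations and sign changes from

$$(1,0,0,0),\qquad\tfrac12(1,1,1,1),\qquad\tfrac1{\sqrt2}(1,1,0,0).$$

These are the normalized roots of $F_4$. The matrix $\mathbf R$ exchanges the 24 vectors of the first two types with the 24 of the third. Therefore

$$T_\rho(\mathbf x)=\sum_{\boldsymbol\omega\in\Omega}\cos(\rho\,\boldsymbol\omega^T\mathbf x)=2e_1^\rho+4e_2^{\rho/\sqrt2}+16e_4^{\rho/2}$$

is $\mathbf R$-invariant. So is

$$\int_0^\infty e^{-\sqrt\rho}\,T_\rho\,d\rho=\int_0^\infty(\lambda_1e_1^b+\lambda_2e_2^b+\lambda_4e_4^b)\,db, \tag{15}$$

where

$$\lambda_1=2e^{-\sqrt b},\qquad\lambda_2=4\sqrt2\,e^{-2^{1/4}\sqrt b},\qquad\lambda_4=32e^{-\sqrt{2b}}.$$

*Positive representations.* Choose polynomials $q_1,\dots,q_4$ such that, for $0\le i\le4$, the integral $\int_{-1}^1z^iq_j(z)\,dz$ is 1 if $i=j$ and 0 otherwise. There is an absolute constant $a>0$ such that, for $w,r>0$ and $|\tau_j|\le awr^j$, the function $w/2+\sum_j\tau_jr^{-j}q_j(z)$ is nonnegative on $[-1,1]$. Integrating $(1+rzC_b)^{\otimes4}$ against it gives

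$$w\Big(1+\frac{r^2}3e_2^b+\frac{r^4}5e_4^b\Big)+\sum_{j=1}^4\tau_je_j^b. \tag{16}$$

Now set

$$r^2=\min\Big\{\frac14,\frac{5\lambda_4}{3\lambda_2}\Big\},\qquad w=\frac{3\lambda_2}{r^2},\qquad n=\lambda_4-\frac{wr^4}5.$$

Then $n\ge0$, and $n$ vanishes beyond some $b_0$. Since $r^2$ is of order $\exp(-(\sqrt2-2^{1/4})\sqrt b)$, the function $w$ is integrable and $r(1+b^6)$ is bounded. Hence one class $\mathcal U_K$ contains all the functions $(1+\xi C_b)/(1+\xi)$ with $|\xi|\le r(b)$. In particular, (16) belongs to $\mathcal C_K$.

Put

$$\xi=a'e^{-\sqrt b/2},\qquad w'=\lambda_1/\xi,\qquad\tau=ae^{-2\sqrt b}.$$

Choose $a'>0$ so small that $\xi\le r$ and $\lambda_1\xi\le3a\lambda_2=awr^2$ for all $b$. The function $w'$ is integrable, and $\tau\le awr$ because $wr\ge6\lambda_2$. Define

$$J_b=w+w'+\lambda_1e_1^b+\lambda_2e_2^b+(\lambda_4-n)e_4^b.$$

Then $J_b\pm\tau e_1^b-w'(1+\xi C_b)^{\otimes4}$ has the form (16), with $\tau_1=\pm\tau$ and $\tau_j=-\lambda_1\xi^{j-1}$ for $j=2,3,4$. These values satisfy $|\tau_j|\le awr^j$. Thus

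$$J_b\pm\tau(b)e_1^b\in\mathcal C_K. \tag{17}$$

Let $\Psi^+=1+\int_0^\infty J_b\,db$. It is bounded and lies in $\mathcal C_K$. The function $\Psi$ differs from (15) by a constant, which proves (i).

*Absorption.* Multiply $j\le4$ of the functions (17), and average over all choices of signs with a prescribed product. This gives

$$\prod_{i=1}^jJ_{b_i}\pm\prod_{i=1}^j\tau(b_i)e_1^{b_i}\in\mathcal C_{4K}. \tag{18}$$

By the symmetry of $\widehat Y$, the product in the definition of $Y$ may be replaced by

$$\frac1{24}\sum_{i_1,\dots,i_4\text{ distinct}}\ \prod_{k=1}^4\cos(b_kx_{i_k}).$$

By inclusion–exclusion, this is a fixed linear combination, over partitions of $\{1,2,3,4\}$ into parts $B$, of the expressions

$$\prod_B\ \sum_i\ \prod_{k\in B}\cos(b_kx_i).$$

Since $\widehat Y$ is even in every coordinate, the innermost product may be replaced under the integral by $\cos(b_Bx_i)$, where $b_B=|\sum_{k\in B}b_k|$. Integrating with the $b_B$ held fixed gives

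$$Y=\sum_{j=1}^4\int_{(0,\infty)^j}h_j(b_1,\dots,b_j)\prod_{i=1}^je_1^{b_i}\,db_1\cdots db_j .$$

We have $\sqrt{b_B}\le\sum_{k\in B}\sqrt{|b_k|}$, and $e^{-\sqrt{|b|}}$ is bounded and integrable. Hence (14) gives $|h_j|\le C\varepsilon_0\prod_i\tau(b_i)$ with an absolute constant $C$. Take $\varepsilon_0=1/C$. In

$$(\Psi^+)^4+Y=1+\sum_{j=1}^4\int\Big[\binom4j\prod_iJ_{b_i}+h_j\prod_ie_1^{b_i}\Big]db_1\cdots db_j,$$

every integrand is then a nonnegative combination of the two functions (18). This proves (ii). ∎

### B.3. Exact invariance with positive factors

Choose $x_0>0$ so that the four $\vartheta_j$ and all $C_b$ with $b\le b_0$ have a common positive lower bound on $[-2x_0,2x_0]$. Take an even cutoff $0\le\theta\le1$ that is supported in this interval, equals one on $[-x_0,x_0]$, and satisfies

$$\|\theta^{(k)}\|_\infty\le C^{k+1}(k!)^{3/2}\quad\text{for all }k\ge0.$$

Such Gevrey cutoffs exist [15, Sections 1.3–1.4].

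Replace each of these functions $h$ by $\theta h+1-\theta$. After normalization at zero and enlargement of $K$, all the replacements lie in $\mathcal U_K$. From now on $K$ is fixed.

For $0<\zeta\le1$, let $U_\zeta=U+\zeta\Psi$. Let $\widetilde U_\zeta$ be the result of making the replacements in (11) and in the integral in Lemma 2(i), leaving $\Psi^+$ unchanged. Then

$$\widetilde U_\zeta-\zeta\Psi^+\in\mathcal C_K. \tag{19}$$

The defect $D=U_\zeta-\widetilde U_\zeta$ is invariant under permutations and sign changes and vanishes on $[-x_0,x_0]^4$. It satisfies $\|\partial_i^kD\|_\infty\le C^{k+1}(k!)^{3/2}$, because $\Psi^+$ cancels in the difference.

For $\Lambda\ge1$, put

$$\varepsilon=\Lambda^{-5},\quad\gamma=e^{-\Lambda|\mathbf x|^2},\quad K_*=K+2\Lambda,\quad P=\gamma\widetilde U_\zeta\in\mathcal C_{K_*},\quad(\mathcal TF)(\mathbf x)=F(\mathbf x/4)^4.$$

We claim that, for fixed $\zeta$ and all large $\Lambda$,

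$$Q:=\gamma D+\varepsilon\mathcal TP\in\mathcal C_{K_*}. \tag{20}$$

To see this, write

$$Q(\mathbf x)=\varepsilon e^{-\Lambda|\mathbf x|^2/4}\big[\widetilde U_\zeta^4+\zeta^4Y\big](\mathbf x/4),\qquad Y(\mathbf y)=\zeta^{-4}\Lambda^5e^{-12\Lambda|\mathbf y|^2}D(4\mathbf y).$$

On the support of $Y$ we have $|\mathbf y|\ge y_0:=x_0/4$. There, Cauchy's estimate on a disc of radius $y_0/4$ gives

$$|\partial_i^ke^{-12\Lambda|\mathbf y|^2}|\le k!\,(4/y_0)^ke^{-6\Lambda|\mathbf y|^2}.$$

Leibniz's rule yields

$$\|\partial_i^kY\|_{L^1}\le\zeta^{-4}\Lambda^5e^{-\Lambda y_0^2}C^{k+1}(k!)^{3/2},$$

with $C$ independent of $\Lambda$. Integrate by parts $k$ times in the Fourier transform, along the largest coordinate of $\mathbf b$, and optimize over $k$. This gives

$$|\widehat Y(\mathbf b)|\le C'\zeta^{-4}\Lambda^5e^{-\Lambda y_0^2}\exp(-c'|\mathbf b|^{2/3}),$$

with $C',c'>0$ independent of $\Lambda$. Thus (14) holds for large $\Lambda$.

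By (19) and the binomial formula, $\widetilde U_\zeta^4-\zeta^4(\Psi^+)^4\in\mathcal C_{4K}$. Lemma 2(ii) therefore places $\widetilde U_\zeta^4+\zeta^4Y$ in $\mathcal C_{4K}$. Together with (10), this proves (20).

Consider the ball of radius $\|U_\zeta\|_\infty+\|\widetilde U_\zeta\|_\infty+1$ in the space of bounded continuous functions. For large $\Lambda$, the map $F\mapsto\gamma U_\zeta+\varepsilon\mathcal TF$ is a contraction of this ball into itself. Its fixed point $F$ solves (5). The function $F(\mathbf R\,\cdot)$ is also a fixed point, so $F$ is $\mathbf R$-invariant.

Start the iteration at $F_0=P$. Then

$$F_{k+1}-P=Q+\varepsilon(\mathcal TF_k-\mathcal TP).$$

If $F_k-P\in\mathcal C_{K_*}$, the binomial formula and (10) show that $\mathcal TF_k-\mathcal TP\in\mathcal C_{K_*}$. By (20), induction and closedness of the cone,

$$F-P\in\mathcal C_{K_*},\qquad(F-P)(0)=\varepsilon F(0)^4=O(\Lambda^{-5}).$$

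### B.4. The densities and their cumulants

We have obtained an $\mathbf R$-invariant function $F=\int u^{\otimes4}d\mu$, where $\mu$ is a sum of three positive measures on $\mathcal U_{K_*}$:

- Four atoms come from (11). They have the weights used in B.1 and satisfy $(\alpha+2\Lambda,\beta)=(\alpha_j,\beta_j)$.
- The rest of $P$ has mass $\zeta\Psi(0)$ and satisfies $|\alpha+2\Lambda|,|\beta|\le K$.
- The term $F-P$ has mass $O(\Lambda^{-5})$ and satisfies $|\alpha|,|\beta|\le K+2\Lambda$.

Under the normalized measure $\mu$, the moments up to order four of $(\alpha+2\Lambda,\beta)$ thus differ from their values in B.1 by $O(\zeta+\Lambda^{-1})$. By (13), we may fix a small $\zeta$ and then a large $\Lambda$ so that

$$\delta_*=(\mathrm E_\mu\beta^2)^{1/2},\qquad\nu_*=\big(\mathrm{Var}_\mu[(\alpha-\mathrm E_\mu\alpha)^2]\big)^{1/2}$$

satisfy $\delta_*>c\nu_*>0$.

For $0<t<1/(8K_*)$, define

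$$f(x)=Z(u)^{-1}u(\sqrt t\,x)\,e^{-x^2/2},$$

where $Z(u)$ normalizes the integral to one. Draw $u$ from the probability measure proportional to $Z(u)^4d\mu(u)$. Property (i) follows from the definition of $\mathcal U_{K_*}$. The density $\mathrm E[f^{\otimes4}]$ is proportional to $F(\sqrt t\,\mathbf x)e^{-|\mathbf x|^2/2}$, which proves (ii).

Uniformly in $u$ and $x$, Taylor's formula gives

$$u(\sqrt t\,x)=e^{t\alpha x^2/2}\Big[1+\frac{t^2\beta x^4}{24}+O\big(t^3(x^6+x^8)e^{K_*tx^2}\big)\Big].$$

Gaussian integration then yields

$$Z=\sqrt{2\pi}+O(t),\qquad\sigma^2=1+t\alpha+O(t^2),\qquad\chi=t^2\beta+O(t^3).$$

In particular, the distribution of $u$ has density $1+O(t)$ with respect to the normalized $\mu$. After rescaling to unit mean variance, $v=t(\alpha-\mathrm E_\mu\alpha)+O(t^2)$, and the expansion of $\chi$ is unchanged. This proves (iii). ∎

## Appendix C. Proof of Proposition 3

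Both models have average covariance $\mathbf I$, so $\mathbf G$ is orthogonal. Put $\mathbf y=\mathbf G\mathbf s$.

Let $h$ be a monomial of degree at most eight in which some variable occurs to the first power. Its expectation vanishes in every block of $\mathbf S'$. The two samples of a block are i.i.d., so equality of the moment vectors gives

$$\big\langle(\mathrm Eh(\mathbf y))^2\big\rangle=\big\langle\mathrm E[h(\mathbf y(1))h(\mathbf y(2))]\big\rangle=0.$$

Thus all such moments of $\mathbf y$ vanish in almost every block. By the moment–cumulant formula, so do all cumulants of order at most eight in which some index occurs exactly once.

The fourth cumulant tensor of $\mathbf y$ is $\sum_j\chi_j\mathbf g_j^{\otimes4}$, where $\mathbf g_j$ are the columns of $\mathbf G$. In each of its nonzero entries, every index occurs an even number of times. The tensor is therefore invariant under the matrix $\mathbf Z_k$ that changes the sign of the $k$-th coordinate.

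The vectors $\mathbf g_j$ with $\chi_j\ne0$ are determined by the tensor up to order and sign. Indeed, contracting it twice with a generic vector gives a matrix whose nonzero eigenvalues are simple and have these eigenvectors. Every $\chi_j$ is nonzero with positive probability. Hence, for all $j$ and $k$, the vector $\mathbf Z_k\mathbf g_j$ is a column of $\mathbf G$ up to sign, and

$$1-2G_{kj}^2=\mathbf g_j^T\mathbf Z_k\mathbf g_j\in\{0,1,-1\}.$$

Each column consequently has either one entry $\pm1$ or two entries $\pm1/\sqrt2$. In the second case, changing one of the two signs gives another column up to sign, and these two columns exhaust the norms of the two rows. Thus $\mathbf G\in\mathcal G$.

After relabeling and sign changes, consider a pair $(y_1,y_2)^T=\mathbf H(s_1,s_2)^T$. For $2\le n\le8$, the cumulants of order $n$ that contain $y_2$ once or $y_1$ once vanish. This gives

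$$\mathrm{cum}_n(s_1)-\mathrm{cum}_n(s_2)=0,\qquad\mathrm{cum}_n(s_1)+(-1)^{n-1}\mathrm{cum}_n(s_2)=0.$$

So the even cumulants agree and the odd ones vanish. The same argument applies to $\mathbf S'$, since $\mathbf m(\mathbf G^T\mathbf S')=\mathbf m(\mathbf S)$.

Take the averaged moment generating series of $(s_1(1),s_2(1),s_1(2),s_2(2))$ up to degree eight, and multiply it by $e^{-|\mathbf x|^2/2}$. The result has the form $\Phi$ of Appendix A with $\alpha=v$ and $\beta=\chi$. The corresponding series for $\mathbf S'$ satisfies $\Phi(\mathbf x)=\Phi'(\mathbf R\mathbf x)$ up to degree eight. Lemma 1 gives (6). ∎

## Appendix D. Proof of Proposition 4

Constants in this appendix depend only on $d,\delta,\nu$. Put $\mathbf G=\widehat{\mathbf W}\mathbf A$ and

$$e=\|\widehat{\mathbf m}(\mathbf S)-\mathbf m(\mathbf S)\|+1/M.$$

Independence of the blocks and the moment bound give $\mathrm E[e^2]\le C/M$.

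Comparison with $\mathbf W=\mathbf A^{-1}$ in (8) yields a model $\mathbf S'\in\mathcal S(\delta,\nu)$ with $\|\widehat{\mathbf m}(\mathbf G\mathbf S)-\mathbf m(\mathbf S')\|\le2e$. For small $e$, the second moments show that $\mathbf G$ is bounded. Regarding $\mathbf G$ as a fixed matrix, we obtain

$$\|\mathbf m(\mathbf G\mathbf S)-\mathbf m(\mathbf S')\|\le Ce,\qquad\|\mathbf G\mathbf G^T-\mathbf I\|\le Ce. \tag{21}$$

We now draw deterministic consequences from (21).

*Localization.* Any sequence of triples $(\mathbf G,\mathbf S,\mathbf S')$ satisfying (21) with $e\to0$ has a subsequence on which $\mathbf G$ converges and both models converge weakly. The limits satisfy the constraints of $\mathcal S(\delta,\nu)$ and the hypotheses of Proposition 3. Hence $\mathrm{dist}(\mathbf G,\mathcal G)\to0$ uniformly as $e\to0$, which proves the first assertion.

If $\delta>4\nu$, inequality (7) shows that only signed permutations can occur as limits. After relabeling, we may write $\mathbf G=\mathbf I+\boldsymbol\Delta$, where $\boldsymbol\Delta\to0$ uniformly as $e\to0$.

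*Rate.* For $k\ne\ell$, let $h(\mathbf y)$ be $y_ky_\ell$ or $y_k^3y_\ell$. The polynomial $h_\Delta(\mathbf y)=h(\mathbf y)-h(\mathbf G^{-1}\mathbf y)$ has coefficients $O(\|\boldsymbol\Delta\|)$. The product $h(\mathbf y(1))h_\Delta(\mathbf y(2))$ has expectation zero in every block of $\mathbf S'$. In a block of $\mathbf G\mathbf S$ its expectation is $(\mathrm Eh(\mathbf G\mathbf s))^2$. By (21),

$$\big\langle(\mathrm Eh(\mathbf G\mathbf s))^2\big\rangle\le Ce\|\boldsymbol\Delta\|. \tag{22}$$

Expansion of $\mathbf y=\mathbf s+\boldsymbol\Delta\mathbf s$ gives, in each block,

$$\mathrm E[y_k^3y_\ell]-3\sigma_k^2\,\mathrm E[y_ky_\ell]=\Delta_{\ell k}\chi_k+O(\|\boldsymbol\Delta\|^2).$$

Square this, average over blocks and use (22). The result is

$$\delta^2\Delta_{\ell k}^2\le C(e\|\boldsymbol\Delta\|+\|\boldsymbol\Delta\|^4).$$

The second inequality in (21) gives $|\Delta_{kk}|\le C(e+\|\boldsymbol\Delta\|^2)$. Therefore

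$$\|\boldsymbol\Delta\|^2\le C(e^2+e\|\boldsymbol\Delta\|+\|\boldsymbol\Delta\|^4),$$

and $\|\boldsymbol\Delta\|\le Ce$ whenever $e$ is below some fixed $e_0>0$. In that case $\mathrm{ISR}(\mathbf G)\le Ce^2$. Otherwise $\mathrm{ISR}(\mathbf G)\le1\le e^2/e_0^2$. Taking expectations completes the proof. ∎

## Appendix E. Proof of Proposition 1

Part (a) follows from Proposition 4.

For (b), we use the standard comparison of two priors [16, Ch. 2]. Let $\mathbf H_d=\mathrm{diag}(\mathbf H,\mathbf I_{d-2})$. We first show that every matrix $\mathbf W$ satisfies

$$\mathrm{ISR}(\mathbf W)+\mathrm{ISR}(\mathbf W\mathbf H_d)\ge2\tan^2(\pi/8)=2(3-2\sqrt2). \tag{23}$$

This is clear if either term equals one. Otherwise, take the row of $\mathbf W$ assigned to the first source. Its first entry carries more than half of its squared norm. In $\mathbf W\mathbf H_d$, the same row must therefore be assigned to one of the first two sources. Let $\phi\in[0,\pi/4)$ be the angle between the vector of its first two entries and the first axis. The two terms in (23) are at least $\tan^2\phi$ and $\tan^2(\pi/4-\phi)$. Convexity of $\tan^2$ gives (23).

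Take the constants of Proposition 2 and choose $\bar\nu>\nu_*$ with $\delta_*>c\bar\nu$. Put $t=(\nu/\bar\nu)^{1/2}$. If $\nu$ is small, the two quantities in Proposition 2(iii) are, respectively, strictly larger than $c\nu$ and strictly smaller than $\nu$.

Independently in every block, draw one pdf $f$ for the first two sources and an independent copy for each remaining source. Call the resulting signals $\mathbf S_0$. By Proposition 2(ii), $\mathbf S_0$ and $\mathbf H_d\mathbf S_0$ have the same distribution. By (23), for any estimator there is $\mathbf A_0\in\{\mathbf I,\mathbf H_d\}$ such that

$$\mathrm E\big[\mathrm{ISR}(\mathbf W(\mathbf A_0\mathbf S_0)\mathbf A_0)\big]\ge3-2\sqrt2. \tag{24}$$

Given the drawn pdfs, write $\mathbf S_0=\mathbf D\mathbf S$, where $\mathbf D$ is positive diagonal and $\mathbf S$ has unit scale. By Proposition 2(i), the sixteenth moments of $\mathbf S$ are uniformly close to $15!!$ for small $t$. By the law of large numbers, $\mathbf S\in\mathcal S(\delta,\nu)$ with probability tending to one, and $\mathbf D$ converges in probability to a multiple of $\mathbf I$.

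Replacing $\mathbf A_0$ by $\mathbf A=\mathbf A_0\mathbf D$ in the gain matrix changes the ISR by a factor of at most $(\max_kD_{kk}/\min_kD_{kk})^2$, which tends to one. Since the ISR is bounded, (24) shows that some fixed realization of the pdfs lies in $\mathcal S(\delta,\nu)$ and has risk at least $3-2\sqrt2-o(1)$. The $o(1)$ term does not depend on the estimator. This proves (b).

For (c), let $d=2$. The rows of every matrix in $\mathcal G$ point in directions that are multiples of $\pi/4$. Multiply the estimator (8) on the left by the rotation through $\pi/8$. By Proposition 4, its gain matrix approaches, uniformly in probability, the orthogonal matrices whose rows point in odd multiples of $\pi/8$. The ISR is continuous at each of these and equals $\tan^2(\pi/8)$. Hence $\limsup\mathcal R_N\le3-2\sqrt2$. ∎
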